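# DISJOINT PATHS GOVERN THE NUMBER OF PIECES IN ACYCLIC NETWORKS OF LINKED RELU PAIRS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Counting linear pieces is a standard way to compare ReLU architectures. The usual counts proceed layer by layer, and can be far from the truth when the wiring is sparse or has shortcuts. Here we treat every acyclic wiring in every input dimension. Call a set of hidden nodes a *footprint* if it is exactly the set visited by some vertex-disjoint paths starting at the inputs. Let $\Lambda$ be the number of footprints and $m$ the size of the largest. We prove that every ReLU network has at most $\Lambda^{1+\varepsilon}C_\varepsilon^{m}$ pieces, where $C_\varepsilon$ depends only on $\varepsilon>0$. The same bound holds when each node is a pair of neurons joined by one intra-layer link, passing on the value of its second neuron. With unshared weights and an output that reads all nodes, such pair networks attain $\max\{\Lambda,2^m\}$ pieces. The logarithm of their maximal number of pieces is therefore $\Theta(\log\Lambda+m)$ with absolute constants, and is $(1+o(1))\log\Lambda$ whenever $m=o(\log\Lambda)$. The $\Theta$-law extends to unlinked networks made of blocks of at least four identically wired neurons. It can fail when nodes are single neurons.

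## 1 INTRODUCTION

A basic task of deep learning theory is to read the expressive power of a network from its architecture. For ReLU networks, a widely used measure is the maximal number of linear pieces. For fully connected layers it is exponential in the depth, and polynomial in the width when the depth and input dimension are fixed (Montúfar et al., 2014; Raghu et al., 2017). This contrast drives the depth separation theorems of Telgarsky (2015) and Arora et al. (2016).

The manuscript *Rethink Depth Separation with Intra-layer Links* (Anonymous), cited below as RDS, observed that these theorems depend on the wiring. It links the neurons of each layer in pairs, which raises the upper bound on univariate pieces by about $3/2$ per layer. It distinguishes two sources of pieces, a *gating* effect and a *repetition* effect. It also notes that width and depth are hard to define in the presence of shortcuts, and proposes combining links inside layers with links across layers. These observations raise one question: **when the wiring is arbitrary, which property of it determines the number of pieces?**

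We answer this question for networks of linked pairs. Send vertex-disjoint paths from the inputs into the wiring graph $G$, and let them stop anywhere. Let $\Lambda$ count the sets of hidden nodes that can be visited in this way, and let $m$ be the largest size of such a set. Suppose each pair passes on the value of its second neuron, the weights are unshared, and the output reads every pair. Then the maximal number of pieces $\tilde N(G)$ satisfies

$$\max\{\Lambda,\,2^m\}\ \le\ \tilde N(G)\ \le\ \Lambda^{1+\varepsilon}C_\varepsilon^{\,m}\qquad\text{for every }\varepsilon>0. \tag{1}$$

The constant does not depend on the input dimension, size, depth or degrees. The term $\Lambda$ comes from gating, and the term exponential in $m$ comes from repetition. In the sense of (1), no acyclic wiring offers a third mechanism.

The argument has three parts.

1. We prove the upper bound for all ReLU networks with acyclic links and shortcuts (Theorems 4 and 5). This is the main work. Flow duality with random node weights gives a schedule for the neurons, and the schedule gives a short code for each activation pattern.
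2. We match the bound on every wiring (Theorem 6). One link turns two neurons into a gate of bounded support. We extend the $\Theta$-law to pairs that pass on both values, and to unlinked blocks of at least four neurons (Theorem 8).
3. We determine, up to an absolute constant in the exponent, which depth separations between wirings of pairs can be proved by counting pieces (Theorem 9).

## 2 RELATED WORK

**Complexity analysis.** The bounds of Pascanu et al. (2013), Montúfar et al. (2014), Raghu et al. (2017) and Montúfar (2017) concern fully connected layers and rest on the count for hyperplane arrangements (Zaslavsky, 1975). Serra et al. (2018) and Hinz & van de Geer (2019) refined the upper bounds by tracking the dimension lost in narrow layers. Xiong et al. (2020) treated convolutional networks, and Montúfar et al. (2022) obtained sharp bounds for maxout networks. RDS and Fan et al. (2023) treated layered networks with intra-layer links. Hanin & Rolnick (2019) showed that typical counts can be far below the maximum. To our knowledge, no earlier work determines the logarithm of the maximal count up to an absolute constant over all wirings and all input dimensions.

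**Construction analysis.** Lower bounds for deep networks usually compose folds (Montúfar et al., 2014; Telgarsky, 2015), and our bound $2^m$ is this construction. Our bound $\Lambda$ uses two other classical ideas: disjoint paths give nonzero minors (Lindström, 1973), and sign symmetry computes a positivity probability (Wendel, 1962).

The upper bound also borrows ideas. Estimating the size of a set family by its maximal random weight is due to Barvinok & Samorodnitsky (2007). Turning the dual of a flow problem into levels of an acyclic graph appears in Frank (1980). Naming a cell by one of its vertices is standard for hyperplane arrangements. The new ingredients are the schedule of Lemma 2 and the code of Lemma 3.

## 3 NOTATION AND DEFINITION

A *wiring* $G$ is a finite directed acyclic graph on $X\cup V$. The $d$ nodes of $X$ are inputs and have no parents. The nodes of $V$ are hidden. We fix a topological order, write $\sigma(s)=\max\{s,0\}$, and take logarithms in base 2.

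**Notation 1 (plain networks).** An input node $u$ carries $z_u=x_u$. A hidden node $v$ carries

$$z_v=\sigma(p_v),\qquad p_v=b_v+\sum_{u\to v}w_{uv}z_u .$$

The output $F$ is an affine function of all the $z_u$. All weights are arbitrary real numbers. The *pattern* of $\mathbf x$ is $\{v:p_v(\mathbf x)>0\}$. Any ReLU network with acyclic intra-layer links and shortcuts is a plain network on its graph of neurons.

**Notation 2 (pair networks).** A hidden node is now the linked pair of RDS and carries

$$z_v=\sigma\big(g_v^{(2)}-\sigma(g_v^{(1)})\big),$$

where $g_v^{(1)}$ and $g_v^{(2)}$ are arbitrary affine functions of the values of its parents. The output is again an affine function of all the $z_u$.

**Definition 1 (Pieces).** *The pieces of $F$ are the connected components of the open set on which $F$ is locally affine. The maximal number of pieces over plain networks on $G$ is $N(G)$. Over pair networks it is $\tilde N(G)$.*

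**Definition 2 (Routings and footprints).** *A routing is a family of pairwise vertex-disjoint directed paths, each starting at an input and ending at a hidden node. The empty family is allowed. The footprint of a routing is its set of hidden nodes. We write $\Lambda=\Lambda(G)$ for the number of distinct footprints, $\lambda=\log\Lambda$, and $m=m(G)$ for the largest size of a footprint.*

For one fully connected layer of $n$ nodes, $\Lambda=\sum_{j\le d}\binom nj$, which is Zaslavsky's bound. For $d=1$, $\Lambda-1$ is the number of nontrivial paths from the input, and $m$ is the length of the longest.

## 4 COUNT PIECES UNDER ARBITRARY WIRING

We start from the following layered bounds.

**Theorem 1 (Montúfar, 2017; RDS, Theorem 15).** *A layered ReLU network on $\mathbb R^d$ with hidden widths $w_1,\dots,w_k$ has at most $\prod_i\sum_{j\le d}\binom{w_i}{j}$ pieces. If the widths are even and the neurons of each layer are linked in pairs, it has at most $\prod_i\sum_{j\le d}\binom{3w_i/2+1}{j}$ pieces.*

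These bounds let every layer subdivide every earlier piece in all $d$ dimensions. Section 4.1 replaces them with a count that follows the wiring, and Section 4.2 applies it to depth separation.

### 4.1 FOOTPRINTS GOVERN THE NUMBER OF PIECES

#### 4.1.1 UPPER BOUND ESTIMATION

A hidden node that no input reaches is constant and lies in no footprint, so we absorb it into the biases. If $m=0$, the network is affine. We therefore assume in this subsection that $m\ge1$ and that every hidden node is reachable.

We will give each node $u$ a *time* $t(u)$ and a *price* $\pi_u\ge0$. Informally, $u$ is evaluated at time $t(u)$, but its value may be used as an independent variable $\pi_u$ steps earlier. Each independent variable will cost about one bit per step.

A node is *paid* if $\pi_u>0$. A hidden node is *free* if $\pi_u=0$. For $v\in V$, let $A(v)$ be the set of free nodes $u\ne v$ that have a path to $v$ on which every node other than $v$ is free. We add a symbol $o$ with $t(o)=0$, and let $A(o)$ be the set of all free nodes.

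**Lemma 2 (Schedule).** *For $0<\varepsilon<1$ and every integer $K\ge K_0(\varepsilon)\geq 1$, there is $C=C(\varepsilon,K)$ such that the following holds. Every wiring as above admits integer prices $\pi_u\ge0$, integer times $t(u)$ with $t=0$ on $X$, and real numbers $q_v\ge0$ for $v\in V$, with these properties.*

*(i) At most $2m$ nodes are paid, and*
$$P:=\sum_u\pi_u\le(1+\varepsilon)\lambda+Cm,\qquad Q:=\sum_vq_v\le3\lambda+Cm .$$

*(ii) Every edge $u\to v$ has $t(v)\ge t(u)-\pi_u$. For $a\in V\cup\{o\}$ and $u\in A(a)$, we have $t(a)\ge t(u)+K$.*

*(iii) For every $a\in V\cup\{o\}$ and every integer $r\ge K$,*
$$\#\big\{u\in A(a):\ t(a)-t(u)\le r,\ \ q_u\le2^{-(1+\varepsilon)r}\big\}\le2^{(1+\varepsilon)r}.$$

*Proof.* See Appendix A. □

Fix such a schedule. Introduce a *form* $p_v$ for every hidden node $v$, and a form $y_u$ for every paid node $u$. Their *expiry times* are $e(p_v)=t(v)$ and $e(y_u)=t(u)-\pi_u$.

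A *record* consists of one bit for each paid hidden node, together with a set of *entries* $(c,r,\text{bit})$. The entries have distinct forms $c$ and integers $r\ge1$, and satisfy two conditions.

- **(a)** The numbers $r$ sum to at most $P$.
- **(b)** Each entry $(p_u,r,\cdot)$ with $u$ free has an *anchor* $a$ with $u\in A(a)$ and $t(a)-t(u)\le r$. The anchor is $o$, a paid hidden node, or a free node whose form $p_a$ has an entry.

**Lemma 3 (Encoding).** *A plain network on $G$ has at most as many patterns as there are records.*

*Proof.* **Stages.** For each integer $\theta\le0$, put

$$V_\theta=\{v\in V:t(v)<\theta\},\qquad X_\theta=\{u\in X\cup V:\ t(u)-\pi_u<\theta\le t(u)\}.$$

By (ii), every parent of a node of $V_\theta$ lies in $V_\theta\cup X_\theta$. *Stage $\theta$* is the network with the given weights, hidden nodes $V_\theta$, and independent inputs $z_u=y_u$ for $u\in X_\theta$. Its forms are the functions $p_v$ for $v\in V_\theta$ and $y_u$ for $u\in X_\theta$, all defined on $\mathbb R^{X_\theta}$. Stage 1 is the original network, with $V_1=V$ and $X_1=X$. All sufficiently negative stages are empty, and

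$$\sum_{\theta\le0}|X_\theta|\le P. \tag{2}$$

We have $X_{\theta-1}\subseteq X_\theta\cup V_\theta$. A point $y$ of stage $\theta$ therefore gives a point $\iota y$ of stage $\theta-1$, by $(\iota y)_u=z_u(y)$. This map preserves nonnegativity of the coordinates. It also preserves the value of every form shared by the two stages.

**General position.** Choose one input for each pattern, and translate so that these inputs are nonnegative. Lower the biases, in topological order, by amounts $\delta_1\ll\delta_2\ll\dots\ll1$. The chosen inputs keep their patterns, and no $p_v$ vanishes at any of them. Further small changes of the biases now preserve these patterns.

To *freeze* a stage by $D\subseteq V$, replace $\sigma$ by the identity on $D$ and by zero outside $D$. All forms then become affine. We perturb the biases so that the following holds.

> **(G)** In each stage $\theta\le0$, frozen by any $D$, forms with a common zero have linearly independent gradients.

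To see that this is possible, note that the gradients do not depend on the biases. A linear dependence among them must involve some $p_v$. A common zero forces the same combination of the constant terms to vanish. This is a nontrivial affine condition on the biases, because the bias of the last node involved occurs in only one term. We need to avoid only finitely many such conditions.

Freezing by the pattern of a point does not change the values at that point. By (G), at most $|X_\theta|$ forms vanish at any point of stage $\theta\le0$.

**Encoding.** Let $y^1$ be a chosen input, and put $B_1=\varnothing$ and $R_1=V$. For $\theta=0,-1,\dots$ we will construct a nonnegative point $y^\theta$ at which exactly $|X_\theta|$ forms vanish. Let $B_\theta$ be the set of these forms. For $\theta\le0$, let $R_\theta$ consist of

- the paid nodes of $V_\theta$ and the nodes $v$ with $p_v\in B_\theta$;
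- all members of $A(a)$, for each node $a$ just listed.

By (ii), $R_\theta\subseteq V_\theta$. Moreover, $R_\theta$ contains every parent in $V_\theta$ of each of its nodes. For $\theta\le1$, put $D_\theta=\{v\in R_\theta:p_v(y^\theta)>0\}$.

Suppose $y^\theta$ is given. Let $B'$ be the set of forms of $B_\theta$ that also belong to stage $\theta-1$, and let $R'=R_\theta\cap V_{\theta-1}$. Consider the points $y\ge0$ of stage $\theta-1$ that satisfy

$$c(y)=0\ \ (c\in B'),\qquad p_v(y)\ge0\ \ (v\in R'\cap D_\theta),\qquad p_v(y)\le0\ \ (v\in R'\setminus D_\theta).$$

The set $R'$ contains every parent in $V_{\theta-1}$ of each of its nodes. Induction in topological order shows that freezing by $D_\theta$ changes neither this set of points nor the values of these forms on it. The set is thus a polyhedron. It contains $\iota y^\theta$ and lies in the nonnegative orthant, so it has a vertex. Choose one as $y^{\theta-1}$.

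At least $|X_{\theta-1}|$ of the forms defining the polyhedron vanish at this vertex. By (G), exactly that many do, and no other form of the stage vanishes there. Call the forms of $B_{\theta-1}\setminus B'$ *new*. We record the following.

- For each new form $c$, make an entry with $r=\theta-1-e(c)\ge1$. If $c=p_v$, its bit says whether $v\in D_\theta$. Otherwise its bit is 0.
- For each paid $v\in V_\theta\setminus V_{\theta-1}$, record whether $v\in D_\theta$.

Once a form enters $B_\theta$, it remains as $\theta$ decreases, until it expires. Hence each form has at most one entry, and a form with an entry $(c,r,\cdot)$ lies in $B_\theta$ exactly when $e(c)<\theta\le e(c)+r$. The record therefore determines every $B_\theta$ and $R_\theta$. The numbers $r$ sum to $\sum_{\theta\le0}|B_\theta|$, so (2) gives (a).

For (b), let $p_u$ be new at stage $\theta-1$, with $u$ free. Then $u\in R_\theta$ and $p_u\notin B_\theta$. If $\theta=1$, take $a=o$. Otherwise $u\in A(a)$ for some $a\in V_\theta$ that is paid or has $p_a\in B_\theta$. In both cases $t(a)\le\theta-1$, so $t(a)-t(u)\le r$.

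**Decoding.** Start from an empty stage and increase $\theta$. Given the record and $y^{\theta-1}$, we recover $D_\theta$ by considering each $v\in R_\theta$.

1. If $p_v\in B_\theta$, then $v\notin D_\theta$.
2. Otherwise, if $v\notin V_{\theta-1}$, then $v$ is paid and its bit was recorded. Indeed, a free $v$ would lie in some $A(a)$ with $t(a)\le\theta-1$, giving $t(v)<\theta-1$.
3. Otherwise, if $p_v\in B_{\theta-1}$, then $p_v$ is new and its bit was recorded.
4. In the remaining case $p_v(y^{\theta-1})\ne0$, and $v\in D_\theta$ exactly when this value is positive.

For $\theta\le0$, the $|X_\theta|$ forms of $B_\theta$, frozen by $D_\theta$, vanish at $y^\theta$, because they involve no hidden node outside $R_\theta$. By (G), $y^\theta$ is their unique common zero, and the decoding continues. At $\theta=1$ we obtain $D_1$, the pattern of the chosen input. Distinct patterns thus have distinct records. □

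**Theorem 4 (Upper bound for plain networks).** *For every $\varepsilon>0$ there is $C_\varepsilon$ such that every wiring satisfies $N(G)\le\Lambda^{1+\varepsilon}C_\varepsilon^{\,m}$.*

*Proof.* In each piece, choose a point near which the pattern is constant. The inputs with a given pattern form a convex set on which $F$ is affine. Points chosen in different pieces therefore have different patterns. By Lemma 3, it suffices to count records.

Assume $\varepsilon<1$, and choose $K\ge K_0(\varepsilon)$ so large that $\eta:=2\sum_{r\ge K}2^{-\varepsilon r}\le\varepsilon/4$. Put $\beta=2^{-(1+2\varepsilon)}$. Give an entry the weight $\beta^r$, and a record the product of the weights of its entries. By (a), every record has weight at least $\beta^P$. We now bound the total weight of all records.

An entry $(p_u,r,\cdot)$ with $u$ free has $r\ge K$, by (b) and (ii). Call it *light* if $q_u\le2^{-(1+\varepsilon)r}$, and *heavy* otherwise. Attach each light entry to one of its anchors. An anchor is $o$ or is later in topological order. So the light entries form trees, rooted at $o$, at paid nodes, or at heavy entries.

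Let $\mathcal L(a)$ be the set of pairs $(u,r)$ such that $r\ge K$ and $u$ is counted in (iii). Then $\sum_{\mathcal L(a)}2\beta^r\le\eta$, where the factor 2 accounts for the bit. The total weight of the possible trees below $a$ is at most

$$\Phi_a:=\prod_{(u,r)\in\mathcal L(a)}\big(1+2\beta^r\Phi_u\big).$$

Induction in topological order, with $o$ last, gives $\Phi_a\le e^{2\eta}\le2$.

A heavy entry at $u$ has $\beta^r<2^{-\varepsilon r}q_u$. The choice of a heavy entry at $u$, or of none, together with its tree, contributes a factor at most $1+2\eta q_u$.

A paid node has at most two forms, each contributing at most $1+2\sum_{r\ge1}\beta^r\le3$. Its bit and its tree each contribute at most 2. The tree at $o$ contributes at most 2. The number of records is therefore at most

$$\beta^{-P}\cdot2\cdot36^{2m}\cdot e^{2\eta Q}.$$

By (i), its logarithm is at most

$$(1+2\varepsilon)P+\varepsilon Q+O(m)\le(1+8\varepsilon)\lambda+O_\varepsilon(m).$$

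Replacing $\varepsilon$ by $\varepsilon/8$ finishes the proof. □

**Theorem 5 (Upper bound for pair networks).** *For every $\varepsilon>0$ there is $C_\varepsilon$ such that every wiring satisfies $\tilde N(G)\le\Lambda^{1+\varepsilon}C_\varepsilon^{\,m}$.*

*Proof.* A pair network is a plain network on a wiring $G'$ in which each node $v$ is replaced by two neurons $v'\to v''$. The only child of $v'$ is $v''$.

Take a routing of $G'$. If $v'$ and $v''$ lie on different paths, the first path ends at $v'$, and we delete $v'$ from it. Discard any path that is reduced to an input. The remaining paths project to a routing of $G$ that meets the same pairs as before. Each pair can be met in three ways, so $\Lambda(G')\le3^m\Lambda$ and $m(G')\le2m$. Apply Theorem 4 to $G'$. □

#### 4.1.2 MATCHING CONSTRUCTION

For an affine function $p_v$ of the parents of $v$ and constants $H,M>0$, a linked pair can compute

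$$z_v=\sigma\big(H+Mp_v-\sigma(2Mp_v)\big)=\sigma\big(H-M|p_v|\big). \tag{3}$$

For large $M$, this gate is silent unless $p_v$ is almost zero. Within that narrow window it takes all values in $[0,H]$.

Say that an input has *type* $(S,s)$, where $S\subseteq V$ and $s\in\{\pm1\}^S$, if $0<Ms_vp_v<H$ for $v\in S$ and $M|p_v|>H$ for $v\notin S$. Near such an input, $z_v=H-Ms_vp_v$ on $S$ and $z_v=0$ outside $S$.

Different types give different local affine maps $\mathbf x\mapsto(z_v)_{v\in V}$. This is clear when the sets $S$ differ. When only the signs differ, consider the first node $v$ where they do. Both types give the same nonzero affine function $p_v$, and $z_v$ is $H-Mp_v$ for one type and $H+Mp_v$ for the other. A generic output $F=\sum_vc_vz_v$ keeps these finitely many maps distinct. Hence **$F$ has at least as many pieces as there are types that occur.**

**Proposition 1 (Gating).** *Every wiring satisfies $\tilde N(G)\ge\Lambda$.*

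*Proof.* Let $p_v=b_v+\sum_{u\to v}w_{uv}z_u$, with independent standard Gaussian coefficients. For each footprint $S$, fix a routing. Let $U_S$ be the set of its nodes, inputs included, that are not last on their paths. Then $|U_S|=|S|$. Put $z=1$ at the last nodes and $z=0$ outside the routing. Consider the square linear system

$$p_v=0\quad(v\in S)\qquad\text{in the unknowns }(z_u)_{u\in U_S}. \tag{4}$$

The edges of the routing match $U_S$ to $S$, so the determinant is a nonzero polynomial in the weights. Almost surely, (4) has a unique solution and none of its coordinates is zero. Almost surely also $p_v\ne0$ at this solution for every $v\notin S$, since $b_v$ does not occur in (4).

Call $S$ *good* if the solution is positive at every hidden node of $U_S$. Negating all weights that leave a node $u\in U_S$ preserves their distribution. It negates $z_u$ and leaves the other unknowns unchanged. The signs of the solution are thus uniformly distributed, and $S$ is good with probability at least $2^{-|S|}$. Therefore

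$$\mathbb E\sum_{S\text{ good}}2^{|S|}\ge\Lambda .$$

Fix coefficients that satisfy all the almost sure conditions and make this sum at least $\Lambda$. Choose $H>1$ larger than every coordinate of every solution of (4).

For good $S$ and $s\in\{\pm1\}^S$, replace (4) by

$$p_v=s_v(H-z_v)/M\qquad(v\in S),$$

with the same unknowns. For large $M$ this system is nonsingular, and its solution tends to that of (4) as $M\to\infty$. For one sufficiently large $M$, every such solution has $0<z_v<H$ on $S$ and $M|p_v|>H$ outside $S$.

Equation (3) then holds at every hidden node. Since $G$ is acyclic, these values are the actual state of the network at the input $(z_u)_{u\in X}$. That input has type $(S,s)$. At least $\Lambda$ types occur. □

**Proposition 2 (Repetition).** *Every wiring satisfies $\tilde N(G)\ge2^m$.*

*Proof.* Take a routing whose footprint $S$ has size $m$, and set $H=M=1$. Put $p_v=2z_u-1$ if $u$ precedes $v$ on a path of the routing, and $p_v=2$ outside $S$. Each path iterates the tent map on its own input in $(0,1)$. All $2^m$ types $(S,s)$ occur. □

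**Theorem 6 (The footprint law).** *Inequality (1) holds for every wiring. Consequently,*

$$\log\tilde N(G)=\Theta\big(\log\Lambda(G)+m(G)\big)$$

*with absolute constants. Along any sequence of wirings with $m=o(\log\Lambda)$,*

$$\log\tilde N(G)=(1+o(1))\log\Lambda(G).$$

*Proof.* Combine Theorem 5 with Propositions 1 and 2. Take $\varepsilon=1$ for the first consequence, and let $\varepsilon$ be arbitrarily small for the second. □

**Remark 1 (Single neurons do not suffice).** Let $G$ be a single path with $L$ hidden nodes. In a plain network each $p_v$ is monotone in the input, so $N(G)\le L+1$, although $m=L$. The lower bound needs some assumption on the nodes, and one link between two neurons is enough.

#### 4.1.3 OTHER KINDS OF NODES

**Lemma 7.** *Let $G'$ arise from $G$ by replacing each hidden node with a cell of at most $k$ neurons. Allow any acyclic links within a cell, and allow other edges only along edges of $G$. Then $\Lambda(G')\le\Lambda(G)^k\,2^{k^2m(G)}$ and $m(G')\le k^2m(G)$.*

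*Proof.* See Appendix B. □

**Theorem 8 (Two further models).** *In each of the following models, the logarithm of the maximal number of pieces is $\Theta(\log\Lambda(G)+m(G))$, with absolute constants.*

*(a) Pair networks on $G$ in which, as in RDS, both neurons of a pair may be read by its children and by the output.*

*(b) Plain networks on a wiring $G$ whose hidden nodes are partitioned into blocks of at least four nodes with the same parents and children. Here the output may be restricted to any family of blocks that every block can reach.*

*Proof.* For (a), the lower bound follows from Theorem 6. The upper bound follows from Theorem 4 and Lemma 7 with $k=2$.

For (b), the upper bound is Theorem 4. For the lower bound, split each block into cells of four to seven neurons, and let $G_0$ be the wiring of the cells. Three neurons of a cell supply the gate (3) to its children, because

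$$\sigma(H-M|p|)=\sigma(Mp+H)-2\sigma(Mp)+\sigma(Mp-H).$$

A fourth neuron serves as an accumulator. Each cell that the output does not read selects one child on a path to a cell that it does read. The accumulator of that child receives the cell's term $c_vz_v$ and the value of its accumulator. Large biases keep all accumulators active on a ball containing an input of each type used above.

The output can thus equal $\sum_vc_vz_v$ plus a constant on this ball. This gives at least $\max\{\Lambda(G_0),2^{m(G_0)}\}$ pieces. Lemma 7 with $k=7$ finishes the proof. □

Part (b) covers fully connected, densely skip-connected and locally connected networks with at least four channels and unshared weights.

### 4.2 DEPTH SEPARATION BETWEEN ARBITRARY WIRINGS

Put $\kappa(G)=\log\Lambda(G)+m(G)$. This quantity needs no definition of width or depth, and it marks the reach of separation by counting pieces.

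**Theorem 9 (Separation by counting).** *There is an absolute constant $C$ such that the following holds for any wirings $G_1,G_2$ with the same inputs. If $\kappa(G_1)>C\kappa(G_2)$, some pair network on $G_1$ is not represented exactly by any pair or plain network on $G_2$. If $\kappa(G_2)\ge C\kappa(G_1)$, then $\tilde N(G_2)\ge\tilde N(G_1)$, so comparing maximal numbers of pieces cannot prove such a separation.*

*Proof.* Theorems 4 and 6 give $\frac12\kappa\le\log\tilde N\le C'\kappa$ and $\log N\le C'\kappa$ for an absolute $C'$. Take $C=2C'$. □

For $L$ layers of $n$ nodes, a layer-by-layer count gives the exponent $dL\log(n/d)$ when $n\gg d$. The next two examples show that this can be too large by an unbounded factor.

**Proposition 3 (Input shortcuts do not undo bottlenecks).** *Let $G$ have $L$ wide layers of $n$ nodes, separated by narrow layers of $b$ nodes, where $1\le b\le d\le n$. Consecutive layers are fully connected, and every wide layer reads all inputs. Put $J=d+b(L-1)$. As $nL/J\to\infty$, uniformly in the parameters,*

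$$\log\tilde N(G)=(1+o(1))\,J\log(nL/J).$$

*Proof.* A path has at most one more wide node than it has narrow nodes. A footprint thus has at most $J$ wide nodes. Hence $m\le2J$ and $\Lambda\le2^J(enL/J)^J$.

Conversely, choose $\lfloor J/L\rfloor$ or $\lceil J/L\rceil$ nodes in each wide layer, $J$ in total, and add all narrow nodes. Since $J/L\ge b$, this set is the footprint of $b$ paths through all layers and $d-b$ single edges. So $\Lambda\ge(nL/(2J))^J$. Apply Theorem 6. □

**Proposition 4 (In sparse layers, fan-out replaces width).** *Let $G$ have $L$ layers of $n$ nodes and no shortcuts. The first layer reads all inputs, and every hidden node outside the last layer has exactly $\Delta$ children. As $\log\Delta/\log(2d)\to\infty$, uniformly over all such wirings,*

$$\log\tilde N(G)=(1+o(1))\,d\big(\log n+(L-1)\log\Delta\big),$$

*where $\Delta\le n$.*

*Proof.* We have $m\le dL$ and $\Lambda\le(en/d)^d(L\Delta^{L-1})^d$. Once $\Delta\ge2d$, any $d$ nodes of a layer can choose distinct children in at least $(\Delta/2)^d$ ways. Each set of children arises at most $d!$ times. Hence $\Lambda\ge(n/d)^d(\Delta/(2d))^{d(L-1)}$. Apply Theorem 6. □

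**Remark 2 (Evaluating the law).** The number $m$ is found by one minimum-cost flow computation. For $\Lambda$, give the hidden nodes independent standard logistic weights, and let $W$ be the expected maximal weight of a footprint. Then $\ln\Lambda\le W\le(1+\varepsilon)\ln\Lambda+O_\varepsilon(m)$, as in Barvinok & Samorodnitsky (2007). The first inequality follows by induction on the nodes from Jensen's inequality and $\mathbb E\max\{a,b+\gamma\}=\ln(e^a+e^b)$ for logistic $\gamma$. The second is an exponential moment bound. Each sample of the maximal weight is again a flow computation.

## 5 DISCUSSION AND CONCLUSION

**The roles of inner and outer links.** The two kinds of links in RDS play different parts in (1). One inner link lets a node gate and fold. For plain nodes on a path, adding the second neuron and its link changes the count from linear to exponential. After that, larger cells of bounded size change the logarithm of the count by at most a constant factor, by Theorem 4 and Lemma 7. At the precision of (1), outer links matter only through the footprints they create.

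We have bounded the number of pieces of every acyclic ReLU network in terms of its footprints, and matched the bound on every wiring of linked pairs. The results concern maximal counts and exact representation. The pieces in Proposition 1 can be very small, and we make no claim about approximation or training. Two questions remain open: whether (1) holds with $\varepsilon=0$, and which invariant gives a matching law, uniformly in the dimension, for arbitrary wirings of single neurons.

## REFERENCES

R. K. Ahuja, T. L. Magnanti, and J. B. Orlin. *Network Flows*. Prentice Hall, 1993.

Anonymous. Rethink depth separation with intra-layer links. Manuscript under double-blind review.

R. Arora, A. Basu, P. Mianjy, and A. Mukherjee. Understanding deep neural networks with rectified linear units. arXiv:1611.01491, 2016.

A. Barvinok and A. Samorodnitsky. Random weighting, asymptotic counting, and inverse isoperimetry. *Israel Journal of Mathematics*, 158, 2007.

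F.-L. Fan, Z.-Y. Li, H. Xiong, and T. Zeng. On expressivity of height in neural networks. arXiv:2305.07037, 2023.

A. Frank. On chain and antichain families of a partially ordered set. *Journal of Combinatorial Theory, Series B*, 29, 1980.

B. Hanin and D. Rolnick. Deep ReLU networks have surprisingly few activation patterns. In *NeurIPS*, 2019.

P. Hinz and S. van de Geer. A framework for the construction of upper bounds on the number of affine linear regions of ReLU feed-forward neural networks. *IEEE Transactions on Information Theory*, 65, 2019.

B. Lindström. On the vector representations of induced matroids. *Bulletin of the London Mathematical Society*, 5, 1973.

G. Montúfar. Notes on the number of linear regions of deep neural networks. In *SampTA*, 2017.

G. Montúfar, R. Pascanu, K. Cho, and Y. Bengio. On the number of linear regions of deep neural networks. In *NeurIPS*, 2014.

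G. Montúfar, Y. Ren, and L. Zhang. Sharp bounds for the number of regions of maxout networks and vertices of Minkowski sums. *SIAM Journal on Applied Algebra and Geometry*, 6, 2022.

R. Pascanu, G. Montúfar, and Y. Bengio. On the number of response regions of deep feed forward networks with piece-wise linear activations. arXiv:1312.6098, 2013.

M. Raghu, B. Poole, J. Kleinberg, S. Ganguli, and J. Sohl-Dickstein. On the expressive power of deep neural networks. In *ICML*, 2017.

T. Serra, C. Tjandraatmadja, and S. Ramalingam. Bounding and counting linear regions of deep neural networks. In *ICML*, 2018.

M. Telgarsky. Representation benefits of deep feedforward networks. arXiv:1509.08101, 2015.

J. G. Wendel. A problem in geometric probability. *Mathematica Scandinavica*, 11, 1962.

H. Xiong, L. Huang, M. Yu, L. Liu, F. Zhu, and L. Shao. On the number of linear regions of convolutional neural networks. In *ICML*, 2020.

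T. Zaslavsky. *Facing up to Arrangements*. Memoirs of the American Mathematical Society 154, 1975.

## A PROOF OF LEMMA 2

**Step 1: random lengths.** Give the hidden nodes independent nonnegative integer *clocks* $\xi_v$, with $\Pr[\xi_v\ge j]=2^{-j}$. Put $\ell_v=K+\xi_v$ on $V$ and $\ell_u=0$ on $X$. The value of a node function on a set or a path means its sum over the nodes.

The constant $c_\varepsilon=\mathbb E\,2^{\xi_v/(1+\varepsilon)}$ is finite. Markov's inequality and a union bound over footprints show that, with probability at least $1/2$,

$$\max_{S\text{ footprint}}\ell(S)\le P_0:=(1+\varepsilon)(\lambda+m\log c_\varepsilon+1)+Km. \tag{5}$$

**Step 2: one price vector.** We use integral duality for minimum-cost flows (Ahuja et al., 1993) in the following form. For nonnegative integer lengths $\ell$ that vanish on $X$, there are integers $\pi_u\ge0$ such that $\sum_u\pi_u=\max_S\ell(S)$ and

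$$\pi(\gamma)\ge\ell(\gamma)\qquad\text{for every path }\gamma\text{ starting at an input.} \tag{6}$$

To obtain this form, split each node $u$ into an arc of capacity 1 and profit $\ell_u$. Let flow enter at the inputs and leave after any node. The prices are the dual variables of the capacities, and total unimodularity gives integral primal and dual optima.

Fix in advance one routing for each footprint. Each has at most $2m$ nodes. Summing (6) over the routing of a footprint of maximal length shows that this routing carries all of $\sum_u\pi_u$. So $\pi$ is supported on it.

Under (5), the number of price vectors that can occur is therefore at most

$$\Lambda\binom{\lfloor P_0\rfloor+2m}{2m}\le2^{\lambda+P_0+2m}.$$

Hence there is a **fixed** vector $\pi$, with at most $2m$ paid nodes and sum at most $P_0$, for which the event $E$ that (6) holds has

$$\Pr[E]\ge2^{-(\lambda+P_0+2m+1)}.$$

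Let $\nu$ be the law of the clocks conditioned on $E$. It has finite support, since every hidden node is reachable. Reveal the clocks in topological order. Let $q_v$ be the $\nu$-expected relative entropy of the conditional law of $\xi_v$, given the earlier clocks, with respect to its original geometric law. The chain rule gives

$$\sum_vq_v=\log\frac1{\Pr[E]}\le\lambda+P_0+2m+1.$$

This proves (i).

**Step 3: times.** For any values of the clocks, put $\tau=0$ on $X\cup\{o\}$, and

$$\tau(v)=\max_{u\to v}\big(\tau(u)+\ell_u-\pi_u\big)\qquad(v\in V).$$

The integer $\tau(v)$ depends only on clocks earlier than $v$. On $E$ we have

$$\tau(a)\ge\tau(u)+K+\xi_u\qquad(u\in A(a)). \tag{7}$$

For $a\in V$, this follows along a path of free nodes. For $a=o$, it follows from (6), which gives $\tau(u)+\ell_u-\pi_u\le0$.

Define $t(u)=\lfloor\mathbb E_\nu\tau(u)\rfloor$. Taking expectations and floors in the definition of $\tau$ and in (7) proves (ii).

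**Step 4: few nodes are close in time.** Suppose (iii) fails for some $a$ and $r\ge K$. Put

$$n=\lceil2^{(1+\varepsilon)r}\rceil,\qquad k=\lceil2^{(1+3\varepsilon/4)r}\rceil,\qquad h=\lfloor(1+\varepsilon/2)r\rfloor .$$

There is then a set $I\subseteq A(a)$ of $n$ nodes with

$$\sum_{u\in I}q_u\le2,\qquad \mathbb E_\nu[\tau(a)-\tau(u)]\le r+1\quad(u\in I). \tag{8}$$

Partition $I$ into *levels* according to the value of $\tau$. Let $\mathcal B$ be the event that some level has at least $k$ nodes and all its clocks are smaller than $h$.

Define a second law $\nu'$ by drawing the clocks in topological order. Clocks in $I$ are fresh geometric variables. The others follow the conditional laws of $\nu$, extended arbitrarily to histories of probability zero. The chain rule gives $\mathrm{KL}(\nu\|\nu')=\sum_{u\in I}q_u\le2$.

Fix $u_0\in I$. For each $u\in I$ from $u_0$ onward, whether $\tau(u)=\tau(u_0)$ is known before $\xi_u$ is drawn. Under $\nu'$, the probability that $k$ such nodes exist and that the first $k$ all have clocks below $h$ is thus at most $(1-2^{-h})^k$. A union bound over the first node $u_0$ of the level gives

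$$\nu'(\mathcal B)\le n\exp\big(-2^{\varepsilon r/4}\big).$$

Applying the data processing inequality to the indicator of $\mathcal B$ gives $\mathrm{KL}(\nu\|\nu')\ge\nu(\mathcal B)\log(1/\nu'(\mathcal B))-1$. Hence $\nu(\mathcal B)\to0$ as $r\to\infty$, at a rate that depends only on $\varepsilon$.

Now suppose that $E$ holds and $\mathcal B$ does not. By (7), every gap $\tau(a)-\tau(u)$ with $u\in I$ is a nonnegative integer that is at least $\xi_u$. A level with gap below $h$ has all its clocks below $h$, so it has fewer than $k$ nodes. There are at most $h$ such levels. At least $n-hk$ nodes of $I$ therefore have gap at least $h$. Averaging (8) over $I$ yields

$$r+1\ \ge\ \big(1-\nu(\mathcal B)\big)\Big(1-\frac{hk}{n}\Big)h\ \ge\ \big(1+\varepsilon/2-o(1)\big)\,r .$$

The $o(1)$ term depends only on $\varepsilon$ and $r$, and not on $G$ or $K$. The inequality is false for all $r\ge K_0(\varepsilon)$ when $K_0$ is large enough. This proves (iii). □

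## B PROOF OF LEMMA 7

A routing of $G'$ projects to paths in $G$ that start at distinct inputs. Each hidden node $v$ lies on $j_v\le k$ of these paths.

Form a bipartite multigraph with a left copy of $X\cup V$ and a right copy of $V$. For each use of an edge $u\to v$ by a path, join the left copy of $u$ to the right copy of $v$. Also join the two copies of each hidden node $v$ by $k-j_v$ *idle* edges. Right degrees equal $k$, and left degrees are at most $k$. By König's theorem, a bipartite multigraph of maximal degree $k$ splits into $k$ matchings. Here each of them covers the right side.

For the $i$-th matching, let $S_i$ be the set of hidden nodes that have no idle edge in it. The matching assigns distinct parents to the nodes of $S_i$. Each of these parents is an input or lies in $S_i$, because its left copy is not used by an idle edge. Since $G$ is acyclic, following parents backward gives disjoint paths from the inputs. Thus $S_i$ is a footprint of $G$.

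The union $S_1\cup\dots\cup S_k$ is exactly $\{v:j_v>0\}$, the set of cells met by the routing. There are at most $\Lambda(G)^k$ such unions. Each has at most $km(G)$ cells, and hence at most $k^2m(G)$ neurons. The footprint in $G'$ is a subset of these neurons, which gives both bounds. □
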